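# ROBUST-SL0 IS STABLE WITHOUT GLOBAL MAXIMIZATION, AT THE OPTIMAL ORDER OF SPARSITY

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The stability theorem for Robust-SL0 assumes that a nonconcave function is maximized exactly, and leaves open how slowly the smoothing parameter should decrease. We remove the assumption by bounding the error of the iterates themselves, under an explicit geometric schedule. For an $n\times m$ Gaussian dictionary, all vectors with up to a constant times $n/\log(m/n)$ nonzero entries are stably recovered. The strongest earlier guarantee for an SL0 iteration stops below $n^2/(2m)$. For tight frames with a small restricted isometry constant, the error can be brought close to the noise level, which no method can beat. We also show that low coherence alone does not keep the algorithm from being trapped, and that appending random atoms to the dictionary removes this obstacle.

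**Index Terms**— Sparse representation, smoothed $\ell^0$-norm, graduated non-convexity, restricted isometry

### 1. INTRODUCTION

Overcomplete signal representation and compressed sensing both lead to an underdetermined system of linear equations. A dictionary $A\in\mathbb R^{n\times m}$ with $n<m$ is given, together with a signal $x$ satisfying $\|x-As_0\|\le\nu$. The unknown $s_0$ is $k$-sparse, meaning $\|s_0\|_0\le k$. Unmarked norms are Euclidean or spectral.

Suppose the atoms have unit norm and mutual coherence $M$, and let $k<\frac12(1+M^{-1})$. Minimizing $\|s\|_0$ subject to $\|As-x\|\le\epsilon$, with $\epsilon=\nu$, gives an error of at most

$$2\epsilon\big/\sqrt{1-M(2k-1)},\tag{1}$$

but calls for a combinatorial search [2]. Basis pursuit is tractable and is stable in the same range [3]. For Gaussian dictionaries it is stable up to $k$ of order $n/\log(m/n)$ [4].

The SL0 algorithm [5] instead works with a smooth approximation of the $\ell^0$-norm, which it sharpens gradually. Eftekhari, Babaie-Zadeh, Jutten and Abrishami Moghaddam [1] adapted it to noise under the name Robust-SL0. Their main theorem shows that the global optimizers of the smoothed problems satisfy (1) in the limit. It does not show that the algorithm finds them. Also, for $m\ge2n$ its hypothesis forces $k=O(\sqrt n)$.

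This paper proves stability of the vectors that Robust-SL0 actually computes, at the order of sparsity known for basis pursuit. Section 2 reviews earlier analyses, and Section 3 specifies the algorithm. Section 4 proves the stability theorem. Section 5 applies it to several classes of dictionaries and gives two negative results, and Section 6 concludes.

### 2. SMOOTHED $\ell^0$

SL0 replaces $\|s\|_0$ by $m-F_\sigma(s)$, where $F_\sigma(s)=\sum_i e^{-s_i^2/2\sigma^2}$. It performs projected gradient ascent on $F_\sigma$ while $\sigma$ decreases. Like [1], the analysis in [5] assumes that local maxima are avoided.

Babaie-Zadeh and Jutten [6] extended the stability of $\ell^0$ minimization to all $k<\frac12\operatorname{spark}(A)$, without an efficient way of reaching the minimizer. Sadeghi and Babaie-Zadeh [7] interpreted SL0 as a proximal method and applied the convergence theory of such methods. That theory concerns critical points rather than the distance to $s_0$.

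The closest work, and the strongest recovery guarantee for SL0 iterates that we know, is by Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten [8]. They replace the Gaussian kernel by a spline tuned to $A$, and they also treat noise. Their condition is

$$k<\frac{q}{2(1+\gamma_A(q))},\qquad 1+\gamma_A(q)=\max_{|I|\le q}\ \max_{As=0,\ s\neq0}\frac{\|s\|^2}{\|s_{I^c}\|^2},\tag{2}$$

for some $q\le n$. Here $s_I$ agrees with $s$ on $I$ and is zero elsewhere. We shall see that (2) forces $k<n^2/(2m)$ for every dictionary. Thus it loses the redundancy factor $m/n$, and it is empty once $m\ge n^2/2$.

### 3. ROBUST-SL0

Let $A$ have rank $n$, and put $A^\dagger=A^T(AA^T)^{-1}$ and $P=A^\dagger A$. Define, entrywise,

$$\psi_\sigma(z)=ze^{-z^2/2\sigma^2},\qquad H_\sigma(z)=z-\psi_\sigma(z).$$

Fig. 1 is the algorithm of [1] with the step size $\mu_0=1$ used there, written as a single loop. Repeating each value of $\sigma$ $L$ times restores the inner loop. The tolerance $\epsilon=0$ gives SL0.

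> - Choose $\epsilon\ge0$ and $\sigma_1\ge\sigma_2\ge\dots>0$, with $\sigma_1\ge2\|A^\dagger x\|_\infty$. Set $s^1=A^\dagger x$.
> - For $t=1,2,\dots$
>   1. Let $w^t=H_{\sigma_t}(s^t)$ and $g^t=A^\dagger(Aw^t-x)$.
>   2. Let $\theta_t=1$ if $\|Aw^t-x\|>\epsilon$, and $\theta_t=0$ otherwise.
>   3. Let $s^{t+1}=w^t-\theta_tg^t$.

Fig. 1. The Robust-SL0 iteration.

The analysis shows that, until $\sigma_t$ reaches the noise floor, only a few coordinates ever receive a correction $g_i^t$ comparable to $\sigma_t$. Keeping the number of wrongly activated coordinates small along a continuation path is a strategy familiar from $\ell^1$ homotopy methods [9]. Here the iterates are not sparse, and the projection switches on and off irregularly. We handle this by a chaining argument, in the manner of Kolmogorov and Dudley, over the possible histories of the switch.

### 4. STABILITY PROPERTIES OF THE ITERATES

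We assume that, for an integer $q\ge k\ge1$ and numbers $0<\alpha\le\beta\le1$,

$$\alpha\|v\|^2\le\|Pv\|^2\le\beta\|v\|^2\quad\text{for all $q$-sparse }v,\tag{3}$$

and we write $\kappa=\beta/\alpha$. Conditions on $P$ of this type appear in [8] and [10]. Our sparsity requirement depends on $\alpha$ and $\beta$ only through $\kappa$, so both may be small.

Transposing the upper bound in (3) gives

$$\|(Pz)_I\|\le\sqrt\beta\,\|z\|\qquad(z\in\mathbb R^m,\ |I|\le q).\tag{4}$$

Since $P$ has rank and trace $n$, we also have $q\le n$ and $\alpha\le n/m$. Throughout this section the schedule is

$$\sigma_t=\sigma_1c^{\,t-1},\qquad c=1-\alpha/8.\tag{5}$$

Fix $\zeta\in(0,1]$ and set $\lambda=\zeta/16$, $\gamma=\sqrt{\lambda/8}$ and $\alpha'=(1-2\lambda)\alpha$. The symbol $\lesssim$ hides a factor that depends only on $\zeta$.

Let $\omega(r)=\min(r,1/r)$, with $\omega(0)=0$. Both $\psi_\sigma(z)$ and $H_\sigma(z)$ lie between $0$ and $z$, and

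$$|\psi_\sigma(z)|\le\sigma\,\omega(|z|/\sigma)\le\sigma,\qquad\sum_{t\in\mathbb Z}\omega(rc^t)\le16/\alpha\quad(r\ge0).\tag{6}$$

For $|r|\le1$ we have $0\le H_1'(r)=1-(1-r^2)e^{-r^2/2}\le\frac32r^2$. Hence $H_1$ has Lipschitz constant at most $3\lambda/4\le c\lambda$ on $[-2\gamma,2\gamma]$.

We regard the initialization as step $t=0$, with $w^0=0$, $g^0=-A^\dagger x$, $\theta_0=1$ and $\sigma_0=\sigma_1/c$. Put

$$e^t=s^t-s_0,\qquad u^t=w^t-s_0,\qquad d=A^\dagger(x-As_0),\qquad\eta=\|A^\dagger\|(\epsilon+\nu).$$

Then $g^t=Pu^t-d$ and $\|d\|\le\eta$. Every iterate satisfies $\|As^t-x\|\le\epsilon$, so $\|Pe^t\|\le\eta$. Since $e^{t+1}-u^t$ lies in the range of $P$,

$$\|e^{t+1}\|^2\le\|u^t\|^2-\|Pu^t\|^2+\eta^2\qquad(t\ge0).\tag{7}$$

Call an index $i$ *active by time $T$* if $|g_i^t|>\gamma\sigma_t$ for some $0\le t\le T$. Let $J_T$ consist of these indices and the support of $s_0$, and let $J_{-1}$ be the support of $s_0$.

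**Setting for Lemmas 2–4.** Fix $T\ge0$ and suppose that $J=J_{T-1}$ has at most $q$ elements. Write

$$v^t=u^t_J,\qquad y^t=u^t_{J^c}=w^t_{J^c},\qquad R=\frac k{\alpha^2}+\frac{\eta^2}{\alpha\sigma_T^2}.$$

For $i\notin J$ and $1\le t\le T$,

$$|s_i^t|\le2\gamma\sigma_t,\qquad|w_i^t|\le\lambda|s_i^t|.\tag{8}$$

The second bound follows from the first. The first follows by induction from $w^0=0$, because $|s_i^{t+1}|\le|w_i^t|+\gamma\sigma_t\le(1+2\lambda)\gamma\sigma_t\le2\gamma\sigma_{t+1}$ for $0\le t<T$.

Four lemmas lead to Theorem 1.

**Lemma 1:** Let $a,z\in\mathbb R$, $0<\tau\le1$ and $w=H_\sigma(z)$. Then

$$(1-\tau)(w-a)^2\le(z-a)^2+\frac{32\sigma^2}{\tau}\,\omega\Big(\frac{\tau|a|}\sigma\Big).$$

*Proof:* Write $\psi=z-w$ and $r=\tau|a|/\sigma$. Then $D=(w-a)^2-(z-a)^2\le2(a-w)\psi$.

If $r\le4$, then $w\psi\ge0$ gives $D\le2|a|\sigma=2r\sigma^2/\tau$, and $r\le16\,\omega(r)$.

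If $r>4$ and $|z|\le|a|/2$, then $|w-a|\ge|a|/2>2\sigma/\tau$. Hence $D\le2\sigma|w-a|\le\tau(w-a)^2$.

If $r>4$ and $|z|>|a|/2$, then (6) gives $|\psi|\le2\sigma^2/|a|\le2\sigma/r$, so $\psi^2\le\sigma^2\omega(r)$. Now use $D\le\tau(w-a)^2+\psi^2/\tau$. ■

**Lemma 2:** For $1\le t\le T+1$,

$$\|e^t\|^2\le\frac{\eta^2}{\alpha'}+\frac{128}\lambda\,\frac{k\sigma_t^2}{\alpha^2}.\tag{9}$$

Moreover,

$$\sum_{t=1}^{T+1}\frac{\|e^t\|^2}{\sigma_t^2}\lesssim\frac R\alpha,\qquad\sum_{t=0}^T\frac{\|Pv^t\|^2+\|y^t\|^2+\eta^2}{\sigma_t^2}\lesssim R,\tag{10}$$

and the term $t=0$ of the second sum is $\lesssim\alpha R$.

*Proof:* We have $s^1=Ps_0+d$, $\|s^1\|_\infty\le\sigma_1/2$ and $\|s_0\|_1\le\sqrt{k/\alpha}\,\|Ps_0\|$. Therefore

$$\|Ps_0\|^2=\langle s_0,s^1\rangle-\langle Ps_0,d\rangle\le\Big(\tfrac12\sigma_1\sqrt{k/\alpha}+\eta\Big)\|Ps_0\|.$$

As $v^0=-s_0$ and $y^0=0$, this proves the last assertion. Together with (7) it also gives

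$$\|e^1\|^2\le(\alpha^{-1}-1)\|Ps_0\|^2+\eta^2\le\frac{(1+\lambda)\eta^2}\alpha+\frac{k\sigma_1^2}{\lambda\alpha^2},$$

which implies (9) for $t=1$.

For $1\le t\le T$ define

$$W_t=(1-\lambda\alpha)\|v^t\|^2+\lambda^{-2}\|y^t\|^2,\qquad V_t=\|Pv^t\|^2+\lambda^{-2}\|y^t\|^2,$$

$$B_t=\frac{32\sigma_t^2}{\lambda\alpha}\sum_i\omega\Big(\frac{\lambda\alpha|s_{0,i}|}{\sigma_t}\Big).$$

Lemma 1 on $J$, with $\tau=\lambda\alpha$, and (8) off $J$ give $W_t\le\|e^t\|^2+B_t$. By (3), $V_t\ge\alpha W_t$. Substituting $\|Pu^t\|^2\ge(1-\lambda)\|Pv^t\|^2-(\lambda^{-1}-1)\|y^t\|^2$ into (7) yields

$$\|e^{t+1}\|^2\le W_t+\lambda\alpha\|v^t\|^2-(1-\lambda)V_t+\eta^2\le W_t-(1-2\lambda)V_t+\eta^2.$$

Two inequalities follow:

$$\|e^{t+1}\|^2\le(1-\alpha')\|e^t\|^2+B_t+\eta^2,\tag{11}$$

$$\tfrac12V_t\le\|e^t\|^2-\|e^{t+1}\|^2+B_t+\eta^2.\tag{12}$$

Since $B_t\le32k\sigma_t^2/(\lambda\alpha)$, $\alpha'\ge\alpha/2$ and $c^2\ge1-\alpha/4$, inequality (11) proves (9) by induction.

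Let $E_t=\|e^t\|^2/\sigma_t^2$. We have $E_1\lesssim R$ and $\sum_{t=0}^T\eta^2/\sigma_t^2\le8R$. By (6), $\sum_tB_t/\sigma_t^2\lesssim k/\alpha^2$, whatever the value of $T$. Dividing (11) by $\sigma_t^2$ and summing gives $\frac\alpha4\sum_{t=1}^{T+1}E_t\lesssim R$. Doing the same with (12) gives

$$\sum_{t=1}^T\frac{V_t}{\sigma_t^2}\lesssim E_1+(1-c^2)\sum_{t=1}^{T}E_t+R\lesssim R.\qquad■$$

The next lemma shows that the coordinates in $J$ move slowly.

**Lemma 3:** $\displaystyle\sum_{t=1}^T\|v^t-v^{t-1}\|^2/\sigma_t^2\lesssim\beta R$.

*Proof:* The vector $g^t=Pv^t+Py^t-d$ lies in the range of $P$. By (4) and (10),

$$\sum_{t=0}^T\|g^t_J\|^2/\sigma_t^2\lesssim\beta R.\tag{13}$$

Since $w^t-w^{t-1}=-\theta_{t-1}g^{t-1}-\psi_{\sigma_t}(s^t)$, it remains to bound $\sum_{i\in J}\sum_{t=1}^T\psi_1(s_i^t/\sigma_t)^2$.

Fix $i\in J$, and write $a=s_{0,i}$ and $r_t=s_i^t/\sigma_t$. Then

$$r_{t+1}=r_t-\psi_1(r_t)+\xi_t,\qquad\xi_t=\tfrac\alpha8r_{t+1}-\theta_tg_i^t/\sigma_t.$$

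The function $\varphi(r)=1-e^{-r^2/2}$ satisfies $\varphi'=\psi_1$, $\varphi''\le1$ and $0\le\varphi(r)\le r^2/2$. Taylor's formula therefore gives

$$\psi_1(r_t)^2\le2\varphi(r_t)-2\varphi(r_{t+1})+\xi_t^2.$$

The times $t\le T$ with $\sigma_t\ge\alpha|a|$ form an initial segment, over which this inequality telescopes. In $\xi_t$ we substitute $r_{t+1}=(a+e_i^{t+1})/\sigma_{t+1}$. Over this segment the geometric sum $\sum\alpha^2a^2/\sigma_{t+1}^2$ is $\lesssim1/\alpha$, and it vanishes if $a=0$.

At the remaining times $\sigma_t<\alpha|a|$, so $a\ne0$. If $|e_i^t|\le|a|/2$, then (6) gives $|\psi_1(r_t)|\le2\sigma_t/|a|$, and the squares of these bounds sum to $\lesssim\alpha$. Otherwise $|\psi_1(r_t)|\le1\le2\alpha|e_i^t|/\sigma_t$.

Since $r_1=-g_i^0/\sigma_1$, we obtain

$$\sum_{t=1}^T\psi_1(r_t)^2\lesssim\sum_{t=0}^T\frac{(g_i^t)^2}{\sigma_t^2}+\alpha^2\sum_{t=1}^{T+1}\frac{(e_i^t)^2}{\sigma_t^2}+\frac{\mathbf 1_{a\ne0}}\alpha.$$

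By (10) and (13), the sum over $i\in J$ is $\lesssim\beta R+\alpha R+k/\alpha\lesssim\beta R$. ■

In the next estimate the maximum over time is inside the sum over coordinates. This is what allows us to count all indices that have ever been active.

**Lemma 4:** There is $C_2\ge1$, depending only on $\zeta$, such that for every $I$ with $|I|\le q$,

$$\sum_{i\in I}\ \max_{0\le t\le T}\,(g_i^t/\sigma_t)^2\le C_2\beta^2R.$$

*Proof:* For a sequence $z=(z^t)$ in $\mathbb R^m$, indexed by all integers $t\le T$, write

$$[z]^2=\sum_t\|z^t\|^2,\qquad(\Delta z)^t=z^t-z^{t-1},\qquad N(z)^2=\sum_{i\in I}\sup_t\,(Pz^t)_i^2.$$

A square-summable scalar sequence satisfies $\sup_tf_t^2\le\sum_t|f_t-f_{t-1}|\,|f_t+f_{t-1}|$. Cauchy–Schwarz and (4) then give a discrete form of Agmon's inequality:

$$N(z)^2\le2\beta\,[z]\,[\Delta z]\qquad\text{if }[z]<\infty.\tag{14}$$

*The part due to $J$.* Let $p^t=(Pv^t-d)/\sigma_t$ for $0\le t\le T$, and $p^t=c^{|t|}p^0$ for $t<0$. Lemma 2 gives $\|p^0\|^2\lesssim\alpha R$ and $[p]^2\lesssim R$. For $t\le0$ we have $(\Delta p)^t=(1-c)p^t$, and for $t\ge1$,

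$$(\Delta p)^t=(1-c)p^t+P(v^t-v^{t-1})/\sigma_{t-1}.$$

By (3) and Lemma 3, $[\Delta p]^2\lesssim\beta^2R$. Thus

$$N(p)^2\le N_0^2:=2\beta[p][\Delta p]\lesssim\beta^2R.$$

*The part due to $J^c$.* Let $\bar y^t=y^t/\sigma_t$ for $0\le t\le T$, and $\bar y^t=0$ for $t<0$. Then $g^t/\sigma_t=P(p^t+\bar y^t)$ for $0\le t\le T$. Since $N$ is a seminorm, it suffices to prove $N(\bar y)\le N_0$.

Let $\bar H$ be the entrywise map that clips to $[-2\gamma,2\gamma]$ and then applies $H_1$. For $\theta\in\{0,1\}$ define

$$\Psi_\theta(y,p)=\Big(\bar H\big((y-\theta Py-\theta p)/c\big)\Big)_{J^c}.$$

Then $\Psi_\theta(0,0)=0$ and

$$\|\Psi_\theta(y,p)-\Psi_\theta(y',p')\|\le\lambda\big(\|y-y'\|+\|p-p'\|\big).\tag{15}$$

By (8) the clipping has no effect along the run, so $\bar y^{t+1}=\Psi_{\theta_t}(\bar y^t,p^t)$ for $0\le t<T$.

To each binary word $b=(b_1,\dots,b_j)$ we attach two sequences, starting from $Y_\emptyset=0$:

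$$Y_b^t=\Psi_{b_1}\big(Y^{t-1}_{(b_2,\dots,b_j)},\,p^{t-1}\big),\qquad Z_b=Y_b-Y_{(b_1,\dots,b_{j-1})}.$$

By (15) and induction on $j$, $\|Z_b^t\|\le\lambda^j\|p^{t-j}\|$. Hence $[Z_b]\le\lambda^j[p]$.

The word $b$ does not change with $t$, so (15) also gives $[\Delta Y_b]\le\lambda([\Delta Y_{(b_2,\dots,b_j)}]+[\Delta p])$. By induction $[\Delta Y_b]\le\frac12[\Delta p]$, and so $[\Delta Z_b]\le[\Delta p]$. Now (14) yields

$$N(Z_b)\le\lambda^{j/2}N_0\le4^{-j}N_0.$$

Finally, since $\bar y^0=0$, for $1\le t\le T$ we have

$$\bar y^t=Y^t_{(\theta_{t-1},\dots,\theta_0)}=\sum_{j=1}^tZ^t_{(\theta_{t-1},\dots,\theta_{t-j})}.$$

Thus $\sup_t|(P\bar y^t)_i|\le\sum_b\sup_t|(PZ_b^t)_i|$ for each $i$, where the sum runs over all nonempty words. Minkowski's inequality gives $N(\bar y)\le\sum_{j\ge1}2^j4^{-j}N_0=N_0$. ■

**Theorem 1:** For every $\zeta\in(0,1]$ there are constants $C_0,C_1$, depending only on $\zeta$, with the following property. Let $A$ satisfy (3), and let

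$$\|s_0\|_0\le k\le\frac q{C_1\kappa^2},\qquad\|x-As_0\|\le\nu.$$

Run Fig. 1 with any $\epsilon\ge0$ and the schedule (5). Put $\eta=\|A^\dagger\|(\epsilon+\nu)$ and $\sigma_*=C_0\beta\eta/\sqrt{\alpha q}$. Let $t_*$ be the first $t\ge1$ with $\sigma_t\le\sigma_*$, with $t_*=\infty$ if $\eta=0$.

(a) Every iterate with $t\le t_*$ satisfies

$$\|s^t-s_0\|^2\le(1+\zeta)\frac{\eta^2}\alpha+C_1\frac{k\sigma_t^2}{\alpha^2}.$$

In particular, $s^t\to s_0$ geometrically if $\eta=0$.

(b) If $\eta>0$, then $\|s^{t_*}-s_0\|\le(1+\zeta)\,\eta/\sqrt\alpha$.

(c) If $\eta>0$, then for all $t\ge t_*$,

$$\|s^t-s_0\|\le C_1\sqrt{\log(2\kappa n/q)}\ \eta/\sqrt\alpha.$$

*Proof:* Take $C_0=2\sqrt{C_2}/\gamma$ and $k_*=q/(C_0\kappa)^2$. Then $\sigma_*=\eta\sqrt{\alpha/k_*}$ and $k_*\le q/2$. Take $C_1\ge128C_0^2/(\zeta\lambda)$, so that $k\le\zeta\lambda k_*/128$.

Suppose $|J_{T-1}|\le q$ and $\sigma_T>\sigma_*$. Then $R\le2k_*/\alpha^2$, so the bound in Lemma 4 is at most $2C_2\kappa^2k_*=\gamma^2q/2$. A set $I$ of $\lceil q/2\rceil$ indices active by time $T$ would violate this bound. Hence $|J_T|\le k+q/2\le q$.

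Since $|J_{-1}|\le q$, induction shows that Lemma 2 applies for every $T$ with $0\le T<t_*$. Now (9) proves (a), because $1/\alpha'\le(1+\zeta)/\alpha$. At $t=t_*$ the last term of (9) is at most $\zeta\eta^2/\alpha$. Since $1+2\zeta\le(1+\zeta)^2$, this proves (b).

For (c), put $h^t=e^t-Pe^t$ and $\psi^t=\psi_{\sigma_t}(s^t)$. The vector $h^{t+1}$ is the projection of $h^t-\psi^t$ onto the null space of $A$. Off the support of $s_0$ we have $e_i^t\psi_i^t\ge(\psi_i^t)^2$, so

$$\langle h^t,\psi^t\rangle\ge\|\psi^t\|^2-k\sigma_t^2-\sqrt k\,\sigma_t\|e^t\|-\eta\|\psi^t\|.$$

Also $2\eta\|\psi^t\|-\|\psi^t\|^2\le\min(\eta^2,2\eta\sigma_t\sqrt m)$. Therefore

$$\|h^{t+1}\|^2-\|h^t\|^2\le\min(\eta^2,2\eta\sigma_t\sqrt m)+2k\sigma_t^2+2\sqrt k\,\sigma_t\|e^t\|.\tag{16}$$

Let $\Gamma=2\sqrt{n/k_*}=2C_0\kappa\sqrt{n/q}$. Since $\alpha m\le n$, we have $2\sigma_*\sqrt m\le\Gamma\eta$. Summing over $t\ge t_*$ gives

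$$\sum\min(\eta^2,2\eta\sigma_t\sqrt m)\le\frac{8\eta^2}\alpha(2+\log\Gamma),\qquad\sum k\sigma_t^2\le8\eta^2,\qquad\sum\sqrt k\,\sigma_t\le\frac{8\eta}{\sqrt\alpha}.$$

Let $X$ be the maximum of $\|e^t\|$ over any finite range $t_*\le t\le t'$. Using (16), part (b) and $\|e^t\|^2\le\|h^t\|^2+\eta^2$, we get

$$X^2\lesssim\frac{\eta^2}\alpha\log\frac{2\kappa n}q+\frac{\eta X}{\sqrt\alpha}.$$

This proves (c), after enlarging $C_1$. ■

**Remark.** Let $P_{II}$ be the principal submatrix of $P$ on $I$. The maximum of $\|s_I\|^2/\|s\|^2$ over the null space of $A$ is $1-\lambda_{\min}(P_{II})$. So the best $\alpha$ in (3) equals $1/(1+\gamma_A(q))$, and condition (2) reads

$$k<\alpha q/2\le n^2/(2m).$$

Theorem 1 replaces the factor $\alpha\le n/m$ by $1/(C_1\kappa^2)$. For bounded $\kappa$ this gains a factor of order $m/n$, and it keeps the Gaussian kernel. When $\kappa^2$ is of order $1/\alpha$ or larger, (2) can be the less restrictive condition.

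### 5. APPLICATIONS AND LIMITS

We say that $A$ has $\mathrm{RIP}(q,\delta)$ if $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $q$-sparse $v$. Let $\chi=\|A\|\|A^\dagger\|$, which equals $1$ for a tight frame.

**Corollary 1:** Let $A$ have $\mathrm{RIP}(q,\delta)$ with $\delta\le\frac12$, and let $k\le q/(9C_1\chi^4)$. Then Theorem 1 applies with $\alpha=(1-\delta)/\|A\|^2$ and $\beta=\min(1,(1+\delta)\|A^\dagger\|^2)$. If $\epsilon+\nu>0$, then

$$\|s^{t_*}-s_0\|\le(1+\zeta)\,\chi\,\frac{\epsilon+\nu}{\sqrt{1-\delta}}.\tag{17}$$

*Proof:* The inequalities $\|Av\|/\|A\|\le\|Pv\|\le\|A^\dagger\|\|Av\|$ give (3) with $\kappa\le3\chi^2$. ■

For a tight frame and $\epsilon=\nu$, the bound (17) has the form of (1), but it applies to the computed vector. With $\epsilon=0$ it is half as large, and it approaches $\nu$ as $\zeta,\delta\to0$. For unit-norm atoms no method can guarantee an error below $\nu$, because $x=0$ is consistent with both $s_0=\pm(\nu,0,\dots,0)$.

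For the next two corollaries we use the following fact [11]. If $N\ge N'$, the singular values of an $N\times N'$ standard Gaussian matrix all lie within $\sqrt{N'}+\tau$ of $\sqrt N$, with probability at least $1-2e^{-\tau^2/2}$. We state both corollaries for $\epsilon+\nu>0$. Otherwise Theorem 1(a) gives convergence to $s_0$.

**Corollary 2:** There is an absolute constant $C$ with the following property. Let $A$ have independent $\mathcal N(0,1/n)$ entries, where $m\ge2n$, $k\le m$ and

$$n\ge Ck\log(em/k).$$

With probability at least $1-4e^{-n/C}$, Corollary 1 applies with $\alpha\ge n/(8m)$. It gives $\|s^{t_*}-s_0\|\le37(\epsilon+\nu)$, simultaneously for all $k$-sparse $s_0$ and all noise of norm at most $\nu$.

*Proof:* Applying the fact to $\sqrt nA^T$ with $\tau=\sqrt n/5$ gives $\chi\le13$ and $\|A\|^2\le4m/n$. Take $\zeta=1$ and $q=\lceil9\cdot13^4C_1k\rceil$. For large $C$ we have $q\le n/100$. Apply the fact with $\tau=\sqrt n/10$ to each set of $q$ columns. This gives $\mathrm{RIP}(q,\frac12)$ except with probability $2(em/q)^qe^{-n/200}\le2e^{-n/C}$. Now use (17). ■

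The order $k\log(em/k)$ is the smallest at which restricted isometry is possible [12, Ch. 10]. Next we remove the dependence on $\chi$ by enlarging the dictionary.

**Corollary 3:** For every $\zeta\in(0,1]$ there are $\xi>0$ and $C$ with the following property. Let $A$ have $\mathrm{RIP}(q,\delta)$ with $\delta\le\frac13$, where $n\ge Cq\log(em/q)$, and let $k\le q/C$. Let $B$ have $m'=\lceil nm/(\xi^2q)\rceil$ columns with independent $\mathcal N(0,1/n)$ entries. With probability at least $1-6e^{-n/C}$, Corollary 1 applies to $\tilde A=[A,B]$. The first $m$ entries $\hat s$ of the output then satisfy

$$\|\hat s-s_0\|\le(1+\zeta)^2(\epsilon+\nu)/\sqrt{1-\delta}.$$

*Proof:* Splitting $A$ into blocks of at most $q$ columns gives $\|A\|^2\le(1+\delta)\lceil m/q\rceil\le3\xi^2m'/n$. Except with probability $2e^{-n/2}$, the singular values of $B$ lie within $2$ of $\sqrt{m'/n}\ge1/\xi$. Since $\tilde A\tilde A^T=AA^T+BB^T$, the matrix $\tilde A$ has condition number $1+O(\xi)$.

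Fix a submatrix $A'$ of $q$ columns of $A$ and a submatrix $B'$ of $q$ columns of $B$. Let the columns of $U$ be an orthonormal basis of the range of $A'$. For large $C$ we have $q\le\xi^2n$. Except with probability $4e^{-\xi^2n/2}$, the singular values of $B'$ then lie within $2\xi$ of $1$, and $\|U^TB'\|\le3\xi$.

The logarithm of the number of pairs $(A',B')$ is at most $3q\log(em/q)+q\log(2/\xi^2)$. For large $C$ this is below $\xi^2n/4$. By a union bound, $\tilde A$ has $\mathrm{RIP}(q,\delta+O(\xi))$. Choose $\xi$ small in terms of $\zeta$, and apply Corollary 1 to the vector $(s_0,0)$. ■

Unit-norm atoms with coherence $M$ have $\mathrm{RIP}(q,(q-1)M)$. Subject to its condition on $n$, Corollary 3 therefore covers the dictionaries of [1] for $k$ up to a constant multiple of $1/M$. Without the added atoms, no bound on the coherence is sufficient.

**Proposition 1:** There are dictionaries with unit-norm atoms and arbitrarily small coherence for which the following holds. Let $s_0=(1,0,\dots,0)$, $x=As_0$ and $\epsilon=0$. For every schedule in Fig. 1 with $\sigma_{t+1}\ge\sigma_t/2$ and $\sigma_t\to0$, we have $\liminf_t\|s^t-s_0\|\ge1$.

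*Proof:* Let $b=1/100$, and let $\pi$ be the probability vector proportional to $(1,b/2,b/3,\dots,b/m)$. Then $\|\pi\|\to0$ as $m\to\infty$. With $\iota_j$ the standard basis vectors, take the atoms $(\iota_j-\pi)/\|\iota_j-\pi\|$. They span the hyperplane of vectors with zero sum, which we identify with $\mathbb R^{m-1}$. Their coherence tends to $0$.

The null space is spanned by a vector $z$ with $z_j\propto\pi_j\|\iota_j-\pi\|$, which we normalize by $z_1=1$. For large $m$ we have $b/(2j)\le z_j\le2b/j$ for all $j\ge2$, and so $\|z\|^2\le9/8$. The iteration is

$$s^{t+1}=s^t-z\,\langle z,\psi_{\sigma_t}(s^t)\rangle/\|z\|^2.$$

Since $s^t-s_0$ is a multiple of $z$, there is $r\ge0$ such that $|s_j^t|/\sigma_t\in[r/(2j),\,2r/j]$ for all $j\ge2$. By (6),

$$\sum_{j\ge2}z_j|\psi_{\sigma_t}(s_j^t)|\le4b\sigma_t\Big(\sum_{1\le j\le r}\frac1r+\sum_{j>r}\frac r{j^2}\Big)\le12b\sigma_t\le\frac{\sigma_t}8.$$

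Suppose $|s_1^t|\le\sigma_t/2$, which holds for $t=1$. Using $|H_\sigma(s)|\le|s|^3/(2\sigma^2)$, we get

$$|s_1^{t+1}|\le|H_{\sigma_t}(s_1^t)|+\tfrac18|s_1^t|+\tfrac18\sigma_t\le\tfrac14\sigma_t\le\tfrac12\sigma_{t+1}.$$

Hence $s_1^t\to0$, whereas the first entry of $s_0$ is $1$. ■

The schedule (5) spends on the order of $1/\alpha$ iterations on each halving of $\sigma$. Up to a factor of order $\kappa$, that many are needed just to reach relative error $\frac12$.

**Proposition 2:** Let (3) hold, let $s_0$ be $q$-sparse, and let $x=As_0$ and $\epsilon=0$. For every schedule in Fig. 1, $\|s^t-s_0\|\ge(1-t\beta)\|s_0\|$.

*Proof:* With $\varphi$ as in Lemma 3, let $\Phi_\sigma(s)=\sigma^2\sum_i\varphi(s_i/\sigma)$. This function is nonnegative, nondecreasing in $\sigma$, and at most $\|s\|^2/2$. Its gradient is $\psi_\sigma(s)$, and its Hessian is at most the identity. Consequently $\|\psi_\sigma(s)\|^2\le2\Phi_\sigma(s)$, and the projected gradient step $s^{t+1}=s^t-\psi^t+P\psi^t$ does not increase $\Phi_{\sigma_t}$.

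It follows that $\|\psi^t\|\le\|s^1\|\le\sqrt\beta\|s_0\|$. Let $S$ be the support of $s_0$. By (4), $\|s^1_S\|\le\beta\|s_0\|$ and

$$\|s_S^{t+1}\|\le\|w_S^t\|+\|(P\psi^t)_S\|\le\|s_S^t\|+\beta\|s_0\|.$$

Thus $\|s_S^t\|\le t\beta\|s_0\|$. ■

### 6. CONCLUSIONS

With one inner iteration and the schedule (5), Robust-SL0 is stable without any assumption that global maxima are found. The guarantee reaches sparsity of order $n/\log(m/n)$ for Gaussian dictionaries, and it extends to other dictionaries with restricted isometry once random atoms are appended. Proposition 1 shows that the coherence hypothesis of [1] cannot give such a guarantee by itself.

The constants $C_0$ and $C_1$ are large and have not been optimized. The results therefore reach the range $k<\frac12(1+M^{-1})$ only up to a constant factor, and they do not cover the faster schedule used in the experiments of [1].
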